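# THE SMOOTHNESS REQUIRED FOR A UNIFORM CONVERGENCE RATE OF NONNEGATIVE KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang proved that a kernel estimate with a suitable symmetric unimodal kernel converges uniformly at the rate $(\log n/n)^{\lambda/(1+2\lambda)}$ when the density has smoothness $\lambda\le2$. We determine how far this hypothesis can be weakened, among uniformly continuous densities, when the kernel may be any probability density depending on $n$. For $1<\lambda\le2$ the rate forces smoothness $4-4/\lambda$, even if the kernels depend on the sample and on the true density. This exponent is sharp. For nonrandom kernels we also find the sharp exponent of smoothness forced along a sequence of scales. The two exponents reach zero at the rates $(\log n/n)^{1/3}$ and $(\log n/n)^{2/7}$ respectively. The latter rate is attained at densities for which every fixed kernel, with its best bandwidth, converges arbitrarily slowly.

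## §1. Introduction

Throughout, $f$ is a uniformly continuous, hence bounded, probability density function (p.d.f.) on the line. Let $\mu_n$ be the empirical measure of independent observations $X_1,\dots,X_n$ from $f$, and let $\|\cdot\|$ be the supremum norm. The estimate of Rosenblatt [10] is
$$f_{n,h}(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big).\tag{1}$$
Put
$$r_n(\lambda)=\Big(\frac{\log n}n\Big)^{\lambda/(1+2\lambda)},\qquad \omega(a)=\sup_x\Big|\frac1{2a}\int_{x-a}^{x+a}f(t)\,dt-f(x)\Big|.$$
For $0<\lambda\le2$, the *$\lambda$-condition* of Yang [14] is $\omega(a)=O(a^\lambda)$. Under it Yang obtained $\|f_{n,h_n}-f\|=O(r_n(\lambda))$ a.s. for bounded symmetric unimodal kernels with a finite moment of order $\lambda$. Yang also stated that nonnegative kernels cannot pass the exponent $2/5$, and that uniform continuity alone gives no rate.

The rate $r_n(\lambda)$ is minimax (Stone [11]). Giné and Guillou [5] and Einmahl and Mason [4] extended the upper bounds to wide classes of kernels and bandwidths. In the converse direction, Kerkyacharian and Picard [6] showed that $L^p$ rates of linear estimates characterize Besov spaces. The closest result to ours is that of Bertin and Rivoirard [1]. In the white noise model, with a fixed regular kernel of compact support, they showed that the uniform rate $r_n(\lambda)$ forces $f\in B^\lambda_{\infty,\infty}$, that is, smoothness $\lambda$.

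We allow the shape of the kernel to change with $n$, as Watson and Leadbetter [13] did for the integrated squared error, and retain only nonnegativity. The smallest possible error is then
$$D_n=\inf\{\|K*\mu_n-f\|:\ K\text{ is a p.d.f.}\}.$$
The infimum is taken after the sample is drawn, so $D_n$ is a lower bound for every method of selecting a nonnegative kernel and a global bandwidth.

We use the following terms. The number $\lambda$ is *attainable* at $f$ if $D_n=O(r_n(\lambda))$ on an event of positive probability. It is *attained by nonrandom kernels* if there are nonrandom p.d.f.'s $K_n$, possibly depending on $f$, with $\|K_n*\mu_n-f\|=O(r_n(\lambda))$ a.s. A *comb* is the uniform density on a symmetric finite union of bounded intervals. All limits in $a$ are as $a\to0+$.

**Theorem 1.** (i) *For every $f$, $\liminf D_n/r_n(2)>0$ a.s.*

(ii) *The value $\lambda=2$ is attainable at $f$ if and only if $f$ satisfies the $2$-condition.*

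(iii) *If $1<\lambda<2$ and $\lambda$ is attainable at $f$, then $\omega(a)=o(a^{4-4/\lambda})$.*

Part (i) is a form of the classical barrier for nonnegative kernels; see [10], and Devroye and Penrod [3] for the $L^1$ error. The main assertion is (iii). Although $4-4/\lambda<\lambda$, it cannot be improved.

**Theorem 2.** *Let $1\le\lambda<2$, and let $w$ be a positive function with $w(a)=o(a^{4-4/\lambda})$. There is a density $f$ at which $\lambda$ is attained by nonrandom combs and $\limsup\omega(a)/w(a)=\infty$.*

In particular, the rate $(\log n/n)^{1/3}$ forces no modulus of continuity. Theorem 2 exhibits roughness only at some scales, so we next ask how rough $f$ can be at all scales. Define
$$\tau(\lambda)=\lambda\quad(1\le\lambda\le2),\qquad \tau(\lambda)=\frac{3\lambda-2}{2\lambda-1}\quad(2/3\le\lambda\le1).$$

**Theorem 3.** *If $2/3<\lambda\le2$ and $\lambda$ is attained at $f$ by nonrandom kernels, then $\liminf\omega(a)/a^t=0$ for every $t<\tau(\lambda)$.*

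**Corollary 1.** *Under the same hypothesis, let $\beta<\tau(\lambda)/(1+2\tau(\lambda))$. Then (1), with the uniform kernel and suitable nonrandom bandwidths, has uniform error $O(n^{-\beta})$ a.s. along a subsequence.*

For $\lambda\ge1$ the exponent in Theorem 3 is sharp by Yang's theorem. Indeed, a compactly supported density which equals $\text{const}-|x|^\lambda$ near $0$ and is smooth elsewhere has $\omega(a)\asymp a^\lambda$. The exponent is also sharp for $\lambda<1$.

**Theorem 4.** (i) *Let $2/3\le\lambda\le1$, and let $w$ be a positive function with $w(a)=o(a^{\tau(\lambda)})$. There is a density $f$ at which $\lambda$ is attained by nonrandom combs and $\omega(a)\ge w(a)$ for all small $a$.*

(ii) *Let $0<c_n\to\infty$. There are a density $f$ and nonrandom combs $K_n$ such that*
$$\|K_n*\mu_n-f\|=O\big((\log n/n)^{2/7}\big)\quad a.s.,$$
*while for every fixed $K\in L^1$ with $\int K=1$, not necessarily nonnegative,*
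$$\inf_{h>0}\|f_{n,h}-f\|\ge1/c_n\quad\text{a.s. for all large }n.$$

The last inequality strengthens Theorem 2 of [14], where the bandwidths are fixed before $f$ is chosen. By Corollary 1, no nonrandom nonnegative kernels can give an exponent larger than $2/7$ in (ii). We do not know whether Theorem 3 extends to kernels depending on the sample.

## §2. The Proof of Theorem 1

The letters $C,c$ denote positive constants that may change from line to line. We write $\hat g(\xi)=\int g(x)e^{i\xi x}dx$ and $K(B)=\int_BK$, and $|B|$ is Lebesgue measure. For a Schwartz function $\psi$ put $\psi_b(x)=b^{-1}\psi(x/b)$. Let $F$ be the law of $X_1$, and set
$$W_n=\mu_n-F,\qquad \sigma(b)=\Big(\frac{\log n}{nb}\Big)^{1/2}.$$

Fix a $C^\infty$ p.d.f. $\varphi$ supported in $[0,1]$. Fix also an even real Schwartz function $\Phi$ whose transform is $1$ on $[-\frac14,\frac14]$ and $0$ outside $[-\frac12,\frac12]$, and put $e(\delta)=\|f-\Phi_\delta*f\|$. Decomposing $f$ into the differences $(\Phi_{2^{-j}}-\Phi_{2^{1-j}})*f$ and bounding their second derivatives by Bernstein's inequality gives the standard estimate
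$$\omega(a)\le Ca^2\Big(1+\sum_{1\le2^j\le1/a}4^je(2^{-j})\Big),\qquad0<a\le1.\tag{2}$$

**Lemma 1.** *Let $M_n,M_n'$ be nonrandom real numbers. Almost surely, for large $n$,*
$$|W_n(B)|\le C\big(\sqrt{|B|\log n/n}+\log n/n\big)$$
*for all sets $B=\{x\in I:e^{iM_nx}\in\Gamma,\ e^{iM'_nx}\in\Gamma'\}$, where $I$ is an interval and $\Gamma,\Gamma'$ are arcs, possibly the whole circle.*

*Proof.* Suppose a class of sets picks at most $S$ subsets out of any $2n$ points. The Vapnik–Chervonenkis inequality for relative deviations [2, Theorem 5.1] says that, with probability at least $1-2\beta$, every set in the class satisfies
$$W_n(B)^2\le4\max(F(B),\mu_n(B))\log(4S/\beta)/n.$$
Here $S\le Cn^6$, and the maximum is at most $\|f\||B|+|W_n(B)|$. Take $\beta=n^{-2}$ and apply the Borel–Cantelli lemma. ∎

Let $H(x)=W_n((-\infty,x])$. Then $\psi_b*W_n(x)=b^{-1}\int\psi'(u)\,(H(x-bu)-H(x))\,du$. By Lemma 1 for intervals, a.s. for large $n$, every Schwartz function $\psi$ satisfies
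$$\|\psi_b*W_n\|\le C_\psi\,\sigma(b)\qquad\text{for all }b\ge\log n/n.\tag{3}$$
Likewise, for the uniform kernel on $[-1,1]$,
$$\|f_{n,b}-f\|\le\omega(b)+C\sigma(b)\qquad\text{for all }b\ge\log n/n.\tag{4}$$

**Lemma 2.** *If $g$ is a bounded p.d.f., then $\int\min(y^2,1)K(y)\,dy\le C_g\|K*g-g\|$ for every p.d.f. $K$.*

*Proof.* Since $|\hat g|\ge1/2$ near $0$,
$$\int g(x)\big(g(x)-g(x-y)\big)dx=\frac1{2\pi}\int(1-\cos\xi y)|\hat g(\xi)|^2d\xi\ge c_g\min(y^2,1).$$
Integrate against $K$. The left side becomes $\int g\,(g-K*g)\le\|K*g-g\|$. ∎

A kernel chosen after seeing the sample might use its bias to cancel the noise. The next lemma shows that it still cannot be too concentrated.

**Lemma 3.** *There is $\eta=\eta(f)>0$ such that the following holds a.s. for large $n$. Let $n^{-2/5}\le\varepsilon\le n^{-1/4}$ and $h=\log n/(n\varepsilon^2)$. Every p.d.f. $K$ with $\|K*\mu_n-f\|\le\varepsilon$ satisfies*

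(a) $\|\psi_\delta*(K*f-f)\|\le C_\psi\varepsilon$ *for every Schwartz function $\psi$ and all $\delta\ge h$;*

(b) $\int\min(y^2,1)K(y)\,dy\le C\varepsilon$;

(c) $K(|y|>\eta h)\ge\eta$.

*Proof.* We have $K*f-f=(K*\mu_n-f)-K*W_n$ and $\sigma(h)=\varepsilon$, so (3) gives (a). Part (b) follows from (a) and Lemma 2 with $g=\varphi*f$.

To prove (c), let $b\in[n^{-2/3},n^{-1/6}]$ be a power of $2$, and put
$$\sigma=\sigma(b),\qquad g=\varphi_b*f,\qquad Z=\varphi_b*W_n,\qquad\gamma=1/100.$$
Take points $x_j=x_0+jb$, $0\le j\le m$, with $m\asymp1/b$, in a fixed interval on which $f$ is bounded away from zero.

*Step 1. There is $\kappa\in(0,1)$, depending only on $f$, such that for large $n$ and every $v\in\mathbb R^m$,*
$$P\Big(\max_{1\le j\le m}|Z(x_j)+v_j|\le2\kappa\sigma\Big)\le C\sqrt n\exp(-mn^{-\gamma/2}).\tag{5}$$

Replace the sample by a Poisson process of intensity $nf$. This costs the factor $C\sqrt n$, because the process has exactly $n$ points with probability at least $c/\sqrt n$. The $Z(x_j)$ become independent centred compound Poisson variables, with variances $\asymp1/(nb)$ and jumps $O(1/(nb))$.

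By the Berry–Esseen theorem, their standardized distribution functions are within $C(nb)^{-1/2}\le Cn^{-1/6}$ of the normal one. The level $2\kappa\sigma$ is at most $C\kappa\sqrt{\log n}$ standard deviations. So for small $\kappa$, each of the events $Z(x_j)>2\kappa\sigma$ and $Z(x_j)<-2\kappa\sigma$ has probability at least $n^{-\gamma/2}$. One of them excludes $|Z(x_j)+v_j|\le2\kappa\sigma$, and (5) follows.

*Step 2. Let $V$ be the nonrandom set of vectors $((K*g-g)(x_j))_{1\le j\le m}$, where $K$ ranges over the p.d.f.'s with*
$$\int\min(y^2,1)K(y)\,dy\le\frac{\kappa\sigma}{2+2\|f\|}.\tag{6}$$
*For large $n$, $V$ is covered by $\exp(Cb^{-1}n^{-\gamma}\log n)$ balls of radius $\kappa\sigma$ in the maximum norm.*

Note that $\|g^{(k)}\|\le C_kb^{-k}$ and $1/n=o(\sigma)$. Split $\int g(x_j-y)K(y)\,dy$ into three parts. The part $|y|>1$ is at most $\kappa\sigma/2$, and we discard it.

Next divide $\{|y|\le n^{-2\gamma}\}$ into $O(b^{-1}n^{-\gamma})$ intervals $I$ of length at most $bn^{-\gamma}$, with left endpoints $y_I$. On each $I$ replace $g(x_j-y)$ by its Taylor polynomial of degree $99$. The total error is $O(1/n)$. The result is a linear combination, with bounded coefficients, of the numbers
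$$\int_I\big((y-y_I)/b\big)^kK(y)\,dy\in[0,1],\qquad0\le k\le99.$$
Rounding these to multiples of $n^{-2}$ costs $O(1/n)$ and leaves $\exp(Cb^{-1}n^{-\gamma}\log n)$ possibilities.

The remaining region $n^{-2\gamma}<|y|\le1$ has $K$-mass $u\le\sigma n^{4\gamma}$. Here we use Maurey's sampling argument [9]. Draw $q=\lceil n^{9\gamma}\rceil$ independent points $y_l$ from $K$ conditioned on this region. By Hoeffding's inequality and a union bound, for some outcome $(u/q)\sum_lg(x_j-y_l)$ approximates this part, for all $j$, within $Cu\sqrt{\log n/q}=o(\sigma)$. Rounding $u$ and the $y_l$ to multiples of $n^{-2}$ costs $O(1/n)$ and leaves $\exp(Cq\log n)$ possibilities. Since $q\le b^{-1}n^{-\gamma}$, Step 2 is proved.

*Step 3.* Sum (5) over the centres of these balls and the $O(\log n)$ values of $b$. The result is summable in $n$. Hence, a.s. for large $n$,
$$\|Z+K*g-g\|>\kappa\sigma\quad\text{for all these }b\text{ and all }K\text{ satisfying (6)}.\tag{7}$$

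Now let $\varepsilon$ and $K$ be as in the lemma. Choose a power of two $b\in[c_1h,2c_1h)$, where $c_1$ is a small constant. For large $n$ it lies in the permitted range, and $\varepsilon\le\sqrt{2c_1}\,\sigma$. By (b), we can fix $c_1$ so that (6) holds and $\varepsilon\le\kappa\sigma/2$.

Suppose that $K(|y|>\eta_1b)<\eta_1$. By (3),
$$\|K*Z-Z\|\le\eta_1b\|Z'\|+2\eta_1\|Z\|\le C\eta_1\sigma.$$
Also, $K*Z+K*g-g=\varphi_b*(K*\mu_n-f)$ has norm at most $\varepsilon$. For a small constant $\eta_1$ this contradicts (7). Thus (c) holds with $\eta=c_1\eta_1$. ∎

The next lemma treats $g\mapsto K*g-g$ as the generator of a jump process. Deriving regularity from the associated semigroup is a standard method; see Kühn [8]. That additional jumps do not spoil such estimates is a principle used by Krylov and Priola [7].

**Lemma 4.** *Let $g$ be bounded, continuous and integrable, with $\hat g$ supported in $\{1/8\le\delta|\xi|\le1/2\}$. For every p.d.f. $K$,*
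$$\|g\|\int_{|y|\le\delta}y^2K(y)\,dy\le C\delta^2\|K*g-g\|,$$
*where $C$ is absolute.*

*Proof.* By scaling take $\delta=1$. Denote the integral by $v$, and assume $v>0$. Fix a Schwartz function $\chi$ with $\hat\chi=1$ on $\{1/8\le|\xi|\le1/2\}$ and $\hat\chi=0$ outside $\{1/16\le|\xi|\le1\}$. Then $\chi*g=g$.

Let $t=T/v$ and $Q=e^{-t}\sum_kt^kK^{*k}/k!$. Since $\|K^{*k}*g-g\|\le k\|K*g-g\|$, we have $\|Q*g-g\|\le t\|K*g-g\|$. The compound Poisson law $Q$ has a convolution factor $P$ formed by its jumps in $[-1,1]$. After centring, $P$ has transform
$$\exp\Big(t\int_{-1}^1(e^{i\xi y}-1-i\xi y)K(y)\,dy\Big).$$
For $|\xi|\le1$, this function has modulus at most $e^{-T\xi^2/3}$, and its derivative has modulus at most $Te^{-T\xi^2/3}$. The inequality $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)$ now gives
$$\|Q*\chi\|_1\le\|P*\chi\|_1\le C(1+T)e^{-T/768}\le1/2$$
for a large absolute $T$. Therefore $\|g\|\le t\|K*g-g\|+\|g\|/2$. ∎

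We turn to Theorem 1.

(i) Let $\varepsilon=\zeta r_n(2)$, so that $h^2=\zeta^{-5}\varepsilon$. If $D_n<\varepsilon$ for a large $n$, parts (b) and (c) of Lemma 3 give $\eta^3h^2\le C\varepsilon$. This is false for a small constant $\zeta$.

For (ii) and (iii), suppose that $\lambda\in(1,2]$ is attainable. Fix a sample sequence for which Lemma 3 holds and for which there are p.d.f.'s $K_n$ with error at most $\varepsilon_n=Ar_n(\lambda)$. The length $h$ in Lemma 3 is then $h_n\asymp\varepsilon_n^{1/\lambda}$. By (b), the measures
$$m_n(dy)=\varepsilon_n^{-1}y^2K_n(y)\,dy\quad\text{on }[-1,1]$$
have bounded mass, and $K_n(|y|>d)\le C\varepsilon_n/d^2$ for $0<d\le1$.

*Claim. If a weak limit point $m$ of $(m_n)$ has $\alpha=m(\{0\})>0$, then $f$ satisfies the $2$-condition.*

Pass to the subsequence. Choose $d\in(0,1)$ with $m(\{\pm d\})=0$ and $m(0<|y|\le d)\le\alpha/4$. Fix $\delta>0$ and let $g=\varphi_\delta*f$. Taylor's formula gives
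$$g(x-y)-g(x)=-yg'(x)+\tfrac12y^2R(x,y),$$
where $R(x,0)=g''(x)$, $|R|\le\|g''\|$, and $R$ is Lipschitz in $y$ uniformly in $x$. Integrate over $|y|\le d$ against $2K_n/\varepsilon_n$, and use (a) together with the bound on $K_n(|y|>d)$. For some real numbers $\beta_n$ we obtain
$$\|\alpha g''-\beta_ng'\|\le C_d+\tfrac\alpha4\|g''\|+o(1),$$
with $C_d$ independent of $\delta$.

Since $g'$ vanishes at infinity, $|g'|$ attains its maximum, at a point where $g''=0$. Hence $\|\beta_ng'\|\le\|\alpha g''-\beta_ng'\|$, and so $\alpha\|g''\|\le2\|\alpha g''-\beta_ng'\|$. It follows that $\|g''\|\le4C_d/\alpha$. Letting $\delta\to0$ proves the claim.

(ii) Sufficiency follows from (4). Conversely, let $\lambda=2$ be attainable. By (c), for every $d\in(0,1)$,
$$\liminf m_n([-d,d])\ge\liminf\varepsilon_n^{-1}(\eta h_n)^2(\eta-C\varepsilon_n/d^2)\ge c,$$
with $c$ independent of $d$. So the claim applies.

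(iii) Let $s=4-4/\lambda\in(0,2)$. By the claim, we may assume that no limit point of $(m_n)$ has an atom at $0$. For fixed $\zeta>0$ we have
$$K_n(|y|>\zeta\sqrt{\varepsilon_n})\le\zeta^{-2}m_n([-d,d])+C\varepsilon_n/d^2.$$
Passing to convergent subsequences and then letting $d\to0$, we see that the left side tends to zero.

Given a small $\delta$, choose $n$ with $\zeta\sqrt{\varepsilon_n}\le\delta\le2\zeta\sqrt{\varepsilon_n}$. Then $\delta\ge h_n$ because $\lambda<2$, and (c) gives $\int_{|y|\le\delta}y^2K_n\ge\eta^3h_n^2/2$. Apply Lemma 4 to $\psi_\delta*f$, where $\psi=\Phi-\Phi_2$, and use (a):
$$\|\psi_\delta*f\|\le C\delta^2\varepsilon_n^{1-2/\lambda}\le C\zeta^{4/\lambda-2}\delta^s.$$
Here $C$ is independent of $\zeta$, so $\|\psi_\delta*f\|=o(\delta^s)$. Hence $e(\delta)\le\sum_{j\ge1}\|\psi_{2^{-j}\delta}*f\|=o(\delta^s)$, and (2) finishes the proof. ∎

## §3. The Proof of Theorem 2

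Let $p(x)=(1-\cos x)/(\pi x^2)$. This is a p.d.f. with $\hat p(\xi)=(1-|\xi|)_+$, and $p,p',p''$ are bounded by $1$. Suppose that
$$L_{-1}=2,\quad L_0=4,\quad L_k\ge2L_{k-1},\quad0<\alpha_k\le2^{-k}\qquad(k\ge1).$$
Put $N_k=(L_k/\alpha_k)^{1/2}\ge4$ and
$$f(x)=p(x)\Big(1+\sum_{k\ge1}\alpha_k\cos N_kx\Big).\tag{8}$$
Since $\hat p(N_k)=0$, this is a uniformly continuous p.d.f. Our combs will be supported on Bohr sets, whose size is bounded below by the usual pigeonhole argument [12, §4.4].

**Lemma 5.** *For all $k\ge1$ and $a>0$, the density (8) satisfies*
$$\omega(a)\ge c_0\min(\alpha_k,L_ka^2),\tag{9}$$
*where $c_0>0$ is absolute. Let $0<\lambda<2$ and $\theta=2/\lambda-1$. Suppose that for every small $\varepsilon$ there is $k\ge1$ with*
$$\sum_{j\ge k+2}\alpha_j\le2\varepsilon,\qquad L_{k-1}\max\Big(1,\frac{\alpha_k}\varepsilon\Big)\max\Big(1,\frac{\alpha_{k+1}}\varepsilon\Big)\le\varepsilon^{-\theta}.\tag{10}$$
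*Then $\lambda$ is attained at $f$ by nonrandom combs.*

*Proof.* The transform $\hat f$ is integrable, and $\hat f(\xi)\ge\frac12\alpha_k\hat p(\xi-N_k)\ge0$. Taking $x=0$ in the definition of $\omega$ gives
$$\omega(a)\ge\frac1{2\pi}\int\Big(1-\frac{\sin a\xi}{a\xi}\Big)\hat f(\xi)\,d\xi\ge c_0\alpha_k\min(1,N_k^2a^2),$$
which is (9).

Let $\varepsilon=r_n(\lambda)$ and take $k$ from (10). Put $h=(\varepsilon/L_{k-1})^{1/2}$ and $\gamma_j=\min(1,(\varepsilon/\alpha_j)^{1/2})$. Let $K_n$ be the uniform density on
$$B=\{y:\ |y|\le h,\ \operatorname{dist}(N_jy,2\pi\mathbb Z)\le\gamma_j\text{ for }j=k,k+1\}.$$

For $j=k,k+1$, divide the circle into at most $8/\gamma_j$ arcs of length at most $\gamma_j$. Classify the points $y\in[0,h]$ by the two arcs containing $e^{iN_ky}$ and $e^{iN_{k+1}y}$. The difference of two points of one class lies in $B$. Taking the largest class and using (10), we get
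$$|B|\ge h\gamma_k\gamma_{k+1}/64\ge\varepsilon^{1/\lambda}/64.$$
Lemma 1, applied to the sets $x-B$, now gives $\|K_n*W_n\|\le C\varepsilon$ a.s. for large $n$.

It remains to bound the bias. Let $y\in B$. If $Ny\equiv u\pmod{2\pi}$, the symmetric second difference of $p(x)\cos Nx$ with step $y$ is at most $(|y|+|u|)^2$ in absolute value. To see this, differentiate $p(x+ty)\cos(Nx+tu)$ twice in $t$. Take $u=N_jy$ for $j<k$, and $|u|\le\gamma_j$ for $j=k,k+1$. Then
$$|f(x+y)+f(x-y)-2f(x)|\le h^2+4h^2\sum_{1\le j<k}L_j+\sum_{j=k}^{k+1}\alpha_j(h+\gamma_j)^2+4\sum_{j\ge k+2}\alpha_j\le C\varepsilon.$$
Since $K_n$ is symmetric, $\|K_n*f-f\|\le C\varepsilon$. ∎

To prove Theorem 2, note that $0<\theta\le1$ and $s=4-4/\lambda=2(1-\theta)$. Set
$$e_k=L_k^{-1/\theta},\qquad\alpha_k=L_k^{1-1/\theta}L_{k-1}^{-1/\theta}\le e_{k-1}\le2^{-k}.$$
Let $e_k<\varepsilon\le e_{k-1}$. Then $\alpha_{k+1}<\varepsilon$ and $\sum_{j>k}\alpha_j\le2\varepsilon$. Moreover,
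$$L_{k-1}\le\varepsilon^{-\theta},\qquad L_{k-1}\alpha_k\le e_k^{1-\theta}\le\varepsilon^{1-\theta}.$$
So (10) holds however fast the $L_k$ grow.

We have $N_k^2=(L_kL_{k-1})^{1/\theta}$ and $\alpha_k=N_k^{-s}/L_{k-1}$. Given $L_{k-1}$, choose $L_k$ so large that $w(1/N_k)\le N_k^{-s}/(kL_{k-1})$. Then (9) gives $\omega(1/N_k)\ge c_0k\,w(1/N_k)$. ∎

**Remark.** The combs use the numbers $\alpha_k$ and $N_k$ but nothing else about $f$. The same proof shows that they give the same rate at every density $g_0(x)+\sum\alpha_kg_k(x)\cos(N_kx+t_k)$, where the phases $t_k$ are arbitrary and $g_k,g_k',g_k''$ are uniformly bounded.

## §4. The Proof of Theorem 3

We combine the kernels for all sample sizes into one subadditive function of the frequency. The variance of the estimates limits the measure of its sublevel sets, while roughness of $f$ at every scale would make them too large.

**Lemma 6.** *Under the hypothesis of Theorem 3, there are p.d.f.'s $\nu_k$, $k\ge k_0$, with*
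$$\|\nu_k*f-f\|\le C4^{-k},\qquad\int y^2\nu_k(y)\,dy\le C4^{-k},\qquad\int\nu_k^2\le Ck4^{k/\lambda}.\tag{11}$$

*Proof.* For some $A$ and all large $n$, the kernel $K=K_n$ satisfies $\|K*\mu_n-f\|\le\varepsilon=Ar_n(\lambda)$ with probability at least $3/4$. By Fubini's theorem we can fix $X_2,\dots,X_n$ so that this holds for all $X_1$ in a set $B$ with $F(B)\ge3/4$. Then $|K(x-u)-K(x-u')|\le2n\varepsilon$ for all $x$ and all $u,u'\in B$. Averaging over $u'\in B$ with respect to $F$ gives $\|K\|\le2n\varepsilon+\frac43\|f\|\le3n\varepsilon$.

Thus, for fixed $x$, the variable $S=K*\mu_n(x)$ is a sum of i.i.d. terms in $[0,3\varepsilon]$. Let $v^2$ be its variance. If $v>0$, the Berry–Esseen theorem gives
$$3/4\le P(|S-f(x)|\le\varepsilon)\le C\varepsilon/v.$$
So $v\le C\varepsilon$, and Chebyshev's inequality gives $|ES-f(x)|\le C\varepsilon$. Since $n\varepsilon^2\to\infty$, these two bounds imply
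$$\|K*f-f\|\le C\varepsilon,\qquad\|K^2*f\|\le Cn\varepsilon^2.$$

The density $f$ is bounded away from zero on some interval of length $2\ell\le2$. Hence $\int_{-\ell}^\ell K^2\le Cn\varepsilon^2$. By Lemma 2, $\int\min(y^2,1)K\le C\varepsilon$, and in particular $K(|y|>\ell)\le C\varepsilon$. Choose $n$ with $\varepsilon\asymp4^{-k}$, so that $n\varepsilon^2\asymp k4^{k/\lambda}$. The normalized restriction of $K$ to $[-\ell,\ell]$ is the required $\nu_k$. ∎

Define
$$\rho_k(\xi)=(1-|\hat\nu_k(\xi)|^2)^{1/2},\qquad\rho(\xi)=\sup_{k\ge k_0}\frac{2^k}k\rho_k(\xi).$$
If $Y,Y'$ are independent with density $\nu_k$, then $2\rho_k(\xi)^2=E|e^{i\xi(Y-Y')}-1|^2$. So $\rho$ is even and subadditive, and $\rho(\xi)\le C|\xi|$ by (11).

Given a large $R$, take the least $k$ with $2^k/k\ge2R$. On $\{\rho\le R\}$ we have $|\hat\nu_k|^2\ge3/4$. Plancherel's theorem and (11) give
$$|\{\rho\le R\}|\le R^{2/\lambda+o(1)}.\tag{12}$$

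**Lemma 7.** *Let $q>0$, and suppose that for every large $R$ there is $\xi\ge R^{1+q}$ with $\rho(\xi)\le R$. Then $2/\lambda\ge G(q)$, where $G(q)=1+q$ for $q\le1$ and $G(q)=3-1/q$ for $q\ge1$.*

*Proof.* Fix $A\ge2$ and a large $S_0$. For $j\ge1$ put $u_j=(AS_{j-1})^{1/q}$, choose $\xi_j\ge u_j^{1+q}$ with $\rho(\xi_j)\le u_j$, and put $S_j=\xi_j/u_j$. Then $S_j\ge AS_{j-1}$.

Let $R=AS_k$ with $k$ large. Let $d_j$ be the least multiple of $\xi_j$ exceeding $2RS_{j-1}$, and let $P_j$ be the set of multiples of $d_j$ in $[0,RS_j]$. Each element of $P_j$ is $l\xi_j$ with an integer $0\le l\le R/u_j$, so $\rho\le R$ on $P_j$. Also
$$\#P_j\ge\frac{RS_j}{2RS_{j-1}+\xi_j}\ge\frac13\min\Big(\frac{S_j}{S_{j-1}},\frac R{u_j}\Big).$$
Put $E_0=[0,R]$ and $E_j=E_{j-1}+P_j$. By induction $E_j\subset[0,2RS_j]$, so the translates of $E_{j-1}$ forming $E_j$ are disjoint. Thus $|E_j|=|E_{j-1}|\,\#P_j$, and $\rho\le(C+j)R$ on $E_j$.

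Let $J$ be the first index with $S_J/S_{J-1}>R/u_J$, and write $S=S_{J-1}$. For $1\le j<J$ we have $u_j\le R$, hence $A^j\le R^q$. Therefore $J\le1+q\log R/\log A$. Multiplying the bounds for $\#P_j$, and using also $\#P_J\ge1$, we get
$$|E_J|\ge3^{-J}\frac{RS}{S_0}\max\big(1,R(AS)^{-1/q}\big).$$
Comparison with (12) yields, as $k\to\infty$,
$$\max(RS,\ R^2S^{1-1/q})\le R^{2/\lambda+q\log3/\log A+o(1)}.$$

If $q\le1$, the left side is at least $R^{1+q}$: use the first term when $S\ge R^q$, and the second otherwise. If $q\ge1$, then $u_jS_j/S_{j-1}\le AS_j\le R$ for $j\le k$. So $J>k$ and $S\ge R/A$, and the left side is at least $R^{3-1/q}/A$. Let $k\to\infty$ and then $A\to\infty$. ∎

**Lemma 8.** *Let $0<\delta\le1$ and $U\ge2$. If $\rho(\xi)\ge U$ whenever $|\xi|\ge1/(8\delta)$, then $e(\delta)\le CU^{-2}\log U$.*

*Proof.* Since $e$ is bounded, we may assume that $U$ is large. Let $g=f-\Phi_\delta*f$, and let $\chi$ be the unit mass at $0$ minus $\Phi_{2\delta}$. Then $\chi*g=g$, and $\hat\chi$ vanishes for $|\xi|\le1/(8\delta)$.

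Let $k_1$ be the least $k$ with $2^k/k\ge U/2$. Put $t=4U^{-2}\log U$ and $m_k=\lceil t4^k/k^2\rceil$. For $I>k_1$ set
$$Q=\nu_{k_1}*\nu_{k_1}^{*m_{k_1}}*\nu_{k_1+1}^{*m_{k_1+1}}*\cdots*\nu_I^{*m_I}.$$
Since $\sum_{k\ge k_1}m_k4^{-k}\le Ct$, (11) shows that both $\|Q*g-g\|$ and the variance of $Q$ are at most $Ct$, uniformly in $I$.

If $|\xi|\ge1/(8\delta)$, the indices $k<k_1$ play no part in the supremum defining $\rho(\xi)$. Hence
$$\sum_{k\ge k_1}m_k\rho_k(\xi)^2\ge tU^2=4\log U.$$
Also $|\hat Q|^2\le|\hat\nu_{k_1}|^2\exp(-\sum_{k=k_1}^Im_k\rho_k^2)$. By dominated convergence, for large $I$,
$$\|Q*\chi\|_2^2\le CU^{-4}\|\nu_{k_1}\|_2^2\le U^{-4+2/\lambda+o(1)}\le1/U,$$
because $2/\lambda<3$.

The function $Q*|\chi|$ has a bounded second moment about the mean of $Q$. Apply the Cauchy–Schwarz inequality within distance $\sqrt U$ of that mean, and Chebyshev's inequality outside. This gives
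$$\|Q*\chi\|_1\le CU^{-1/4}+C/U\le1/2.$$
Therefore $\|g\|\le Ct+\|g\|/2$. ∎

To prove Theorem 3, let $\max(t,0)<t'<\tau(\lambda)$ and $q=2/t'-1$. The function $G$ is strictly increasing, and $G(2/\tau(\lambda)-1)=2/\lambda$. So $G(q)>2/\lambda$. By Lemma 7, there are arbitrarily large $R$ such that $\rho(\xi)>R$ for all $|\xi|\ge X=R^{1+q}$.

For such $R$, subadditivity gives $\rho(\xi)\ge\frac12R\min(1,|\xi|/X)$ for all $\xi$. Lemma 8 with $U=R/(16\delta X)$ yields
$$e(\delta)\le C(\delta X/R)^2\log R,\qquad1/X\le\delta\le1,$$
the bound being trivial when $U<2$. With $a=1/X$, inequality (2) gives
$$\omega(a)\le CR^{-2}\log^2R\le Ca^{t'}\log^2(1/a).$$
This proves Theorem 3. ∎

For Corollary 1, take $0<t<\tau(\lambda)$ with $t/(1+2t)>\beta$. Choose bandwidths $b\to0$ with $\omega(b)\le b^t$, and apply (4) with $n=\lceil b^{-1-2t}\rceil$.

## §5. The Proof of Theorem 4

(i) We again use (8). Now $\theta=2/\lambda-1\in[1,2]$ and $\tau=\tau(\lambda)=2(2-\theta)/(3-\theta)$. Set
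$$\alpha_k=L_{k-1}^{\theta-2}/L_{k-2}\le2^{-k}.$$
Let $1/L_k<\varepsilon\le1/L_{k-1}$. Then $\sum_{j\ge k+2}\alpha_j\le2/L_k\le2\varepsilon$, and
$$L_{k-1}\le\varepsilon^{-\theta},\qquad L_{k-1}\alpha_k\le L_{k-1}^{\theta-1}\le\varepsilon^{1-\theta},\qquad L_{k-1}\alpha_k\alpha_{k+1}\le L_k^{\theta-2}\le\varepsilon^{2-\theta}.$$
Since $\alpha_{k+1}\le\alpha_k$, these inequalities give (10), however fast the $L_k$ grow.

Fix $a_0$ such that $w$ is bounded on $(0,a_0]$, and put
$$M(d)=\sup_{0<a\le a_0}w(a)\min(1,d^2/a^2).$$
Since $0\le\tau<2$, we have $M(d)=o(d^\tau)$. Let $d_k^2=\alpha_{k+1}/L_k=L_k^{\theta-3}/L_{k-1}$, so that $d_k^\tau\le L_{k-1}\alpha_{k+1}$. Given $L_{k-1}$, choose $L_k$ so large that
$$M(d_k)\le c_0d_k^\tau/L_{k-1}\le c_0\alpha_{k+1}.$$
If $a\le a_0$ and $d_{k+1}\le a\le d_k$, then
$$w(a)\le M(d_k)\le c_0\alpha_{k+1},\qquad w(a)\le M(d_{k+1})\,a^2/d_{k+1}^2\le c_0L_{k+1}a^2.$$
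So $w(a)\le\omega(a)$ by (9).

(ii) Take $\lambda=2/3$ in the same construction, so that $\alpha_k=1/L_{k-2}$. The combs give the rate $r_n(2/3)=(\log n/n)^{2/7}$. We may assume $c_n\le n^{1/4}$. Choose $L_k$ so large that $c_n\ge kL_{k-1}$ whenever $n>L_k^{1/8}$.

For large $n$, let $k=k(n)$ be the least index with $N_k\ge n^4$. Then $n^8>N_{k-1}^2\ge L_{k-1}$, and therefore
$$\alpha_{k(n)}c_n\ge k(n)-1\to\infty.\tag{13}$$
Put $Y_n=\int\hat p(\xi-N_k)\,|\hat\mu_n(\xi)-\hat f(\xi)|\,d\xi$. By Jensen's inequality and the moment bound for means of bounded independent variables, $EY_n^8\le Cn^{-4}$. So $Y_n\le n^{-1/4}\le1/c_n$ a.s. for large $n$. Now fix $K\in L^1$ with $\int K=1$.

Suppose first that $h\ge n^{-3}$. For $|\xi-N_k|\le1$ we have $h\xi\ge n/2$, so $|\hat K(h\xi)|\le1/2$ for large $n$ by the Riemann–Lebesgue lemma. Integrate $f_{n,h}-f$ against $p(x)e^{iN_kx}$, and use $\hat f(\xi)\ge\frac12\alpha_k\hat p(\xi-N_k)$. This gives
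$$\|f_{n,h}-f\|\ge\frac1{2\pi}\Big|\int\hat p(\xi-N_k)\big(\hat K(h\xi)\hat\mu_n(\xi)-\hat f(\xi)\big)d\xi\Big|\ge c\alpha_k-Y_n.$$
By (13), the right side exceeds $1/c_n$ for large $n$.

Suppose next that $h<n^{-3}$. The union of the intervals $[X_j-n^{-2},X_j+n^{-2}]$ has measure at most $2/n$. The integral of $f_{n,h}$ over it is at least $1-\int_{|y|>n}|K|$, which exceeds $1/2$ for large $n$. Hence $\|f_{n,h}-f\|\ge n/4-\|f\|\ge1/c_n$.

Both bounds are uniform in $h$, and Theorem 4 follows. ∎

## References

[1] Bertin, K. and Rivoirard, V., Maxiset in sup-norm for kernel estimators, *TEST*, **18** (2009), 475–496; arXiv:math/0701446.

[2] Boucheron, S., Bousquet, O. and Lugosi, G., Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, **9** (2005), 323–375.

[3] Devroye, L. and Penrod, C. S., Distribution-free lower bounds in density estimation, *Ann. Statist.*, **12** (1984), 1250–1262.

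[4] Einmahl, U. and Mason, D. M., Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.*, **33** (2005), 1380–1403.

[5] Giné, E. and Guillou, A., Rates of strong uniform consistency for multivariate kernel density estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **38** (2002), 907–921.

[6] Kerkyacharian, G. and Picard, D., Density estimation by kernel and wavelets methods: optimality of Besov spaces, *Statist. Probab. Lett.*, **18** (1993), 327–336.

[7] Krylov, N. V. and Priola, E., Poisson stochastic process and basic Schauder and Sobolev estimates in the theory of parabolic equations, *Arch. Ration. Mech. Anal.*, **225** (2017), 1089–1126.

[8] Kühn, F., Schauder estimates for equations associated with Lévy generators, arXiv:1812.06124.

[9] Pisier, G., Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–1981, Exposé 5, École Polytechnique.

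[10] Rosenblatt, M., Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, **27** (1956), 832–837.

[11] Stone, C. J., Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in *Recent Advances in Statistics*, Academic Press, New York, 1983.

[12] Tao, T. and Vu, V., *Additive Combinatorics*, Cambridge University Press, 2006.

[13] Watson, G. S. and Leadbetter, M. R., On the estimation of the probability density, I, *Ann. Math. Statist.*, **34** (1963), 480–491.

[14] Yang Zhenhai, The uniform convergence rate of kernel density estimate, *Chin. Ann. of Math.*, **6B** (3) (1985).
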